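# Qualitative Merging of Opinions

Claude

*Autonomous unpublished manuscript*

**Consensus, Consistency, and Optional Stopping under de Finetti's Axioms**

## 1 Merging of Opinions

**Merging-of-opinions theorems** give conditions under which Bayesians with different priors come to make the same predictions [Blackwell and Dubins, 1962]. **Consistency theorems** give conditions under which their posteriors concentrate on the truth [Schwartz, 1965]. Together they are the usual reply to the charge that Bayesian inference is merely subjective. But their proofs calculate with expectations and martingales. Does a scientist need numerical credences before data can bring her into agreement with others?

That question closes *Qualitative, Objective Likelihoodism* (henceforth QUOL). QUOL measures the objectivity of a statistical principle by the breadth of the community that would endorse it. It derives versions of the law of likelihood and the likelihood principle for agents who make only comparative judgments (see also [Mayo-Wilson and Saraf, 2020]), and it asks whether merging and consistency survive a similar weakening of Bayesian coherence. There is reason for doubt. Some qualitatively coherent agents are not even weakly represented by a probability function, and they accept bets that are certain to lose [Kraft et al., 1959].

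In this paper, I prove merging and consistency theorems under de Finetti's axioms. The agents' comparisons must be total and qualitatively additive, and the agents update by discarding the possibilities that their data exclude. I impose no solvability, continuity, or independence condition.

In section two, I prove the result on which the others rest, a qualitative form of Ville's inequality. Suppose a skeptic bets against such an agent, never staking more than he has. Then the agent regards it as unlikely that he will ever multiply his capital by $2^s$. Unlikeliness is measured by the agent's own comparisons, and the exponent is the classical one up to a term of order $\sqrt{s}$.

In section three, I apply the inequality. If finitely many agents share the likelihood ordering of a hypothesis, then on that hypothesis it is unlikely that there will be many observations at which no single probability function approximately fits them all. The bound is explicit. For two agents, its order is optimal even among Bayesians. I also prove consistency for finitely many hypotheses that the data keep distinguishing. For infinite data streams, I show that a qualitative form of absolute continuity is sufficient for merging, and that it is necessary under a regularity condition. Examples show that neither totality nor additivity can simply be dropped.

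The closest earlier work I know is by Kaplan and Fine [1977], who show that comparative models of many independent, identically distributed trials must have numerical representations. Richness axioms also yield representations [Koopman, 1940; Savage, 1972; Villegas, 1964; Mackenzie, 2019], and classical theorems can then be applied to the representing measure. The results below cover agents who have no such measure, and trials that may depend on one another in any way.

## 2 Qualitative Agents and Sequential Experiments

### 2.1 Coherence and Shared Likelihoods

Let $\Theta$ be a set of simple hypotheses, let $\Omega$ be a set of outcomes, and let $\mathcal F$ be an algebra of events on $\Delta=\Theta\times\Omega$. I identify $\theta\in\Theta$ with the event $\{\theta\}\times\Omega$. Events of the form $\Theta\times E$ are **data events**. An **agent** is a relation $\preceq$ on $\mathcal F$, read "is no more likely than," that satisfies three axioms.

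**Q1.** $\preceq$ is total and transitive.

**Q2.** $\emptyset\preceq A$ for all $A$, and $\emptyset\prec\Delta$.

**Q3.** Suppose $A\cap B=A'\cap B'=\emptyset$. If $A\preceq A'$ and $B\preceq B'$, then $A\cup B\preceq A'\cup B'$. The conclusion is strict if either premise is.

These are equivalent to the axioms of de Finetti [1937]. They follow from QUOL's C1–C3 and C5 when every supposition is taken to be $\Delta$.¹ An event $A$ is **null** if $A\sim\emptyset$.

On learning or supposing $H$, the agent adopts the ordering $\preceq^H$, where $A\preceq^H B$ means $A\cap H\preceq B\cap H$. QUOL's Lemma 1 derives this rule from its conditional axioms. When $H$ is not null, $\preceq^H$ again satisfies Q1–Q3.

For data events, write $A|\theta\sqsubseteq B|\theta$ if $A\preceq^\theta B$. Several agents **share likelihoods at** $\theta$ if they induce the same such ordering. They need not make any comparisons across different hypotheses.

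A **sequential experiment** is a finite tree of nonempty data events, called **nodes**. Its root is $\Delta$, and each node other than a leaf is partitioned by two or more children. A node records the data so far, and its children are the possible results of the next observation. The design and the stopping rule may depend on the data. An agent's **judgments at** a node $x$ are her comparisons $A\preceq B$ in which $A$ and $B$ are unions of children of $x$.

¹ I read the strictness clause of C5 as Krantz et al. [1971] state it, and as QUOL uses it in proving its Lemma 2: one strict premise suffices.

### 2.2 Unlikely Events

A merging theorem says that lasting disagreement is unlikely, so I need a qualitative way to say how unlikely an event is. Say $B$ is **at least twice as likely as** $A$ if there are disjoint events $X,Y$ with
$$A\preceq X,\qquad A\preceq Y,\qquad X\cup Y\preceq B.$$
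The **depth** $d(A)$ is the supremum of the integers $k$ for which there are events $A=A_0,A_1,\dots,A_k$, each at least twice as likely as its predecessor.

Depth is defined from the ordering alone. It plays the role of $\log(1/Q(A))$, where all logarithms are to base two unless written $\ln$. If a probability function $Q$ represents the agent, then $d(A)\le\log(1/Q(A))$. For every agent, $d(A)>d(B)$ entails $A\prec B$. In a finite algebra, exactly the null events have infinite depth.

### 2.3 Betting and Optional Stopping

An agent who judges $A\preceq B$ should accept a bet on which she wins a dollar if $B$ occurs and loses a dollar if $A$ occurs [Icard, 2016]. Imagine a skeptic who starts with one dollar and takes the other side of such bets. At a node $x$, he chooses finitely many of her judgments $A_j\preceq B_j$ and fractions $\lambda_j\ge0$ of his capital, with $\sum_j\lambda_j\le1$. His capital at a child $y$ is
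$$M(y)=M(x)\bigl(1+f_x(y)\bigr),\qquad f_x=\sum_j\lambda_j(1_{A_j}-1_{B_j}).$$
Call such a function $M$, with $M(\Delta)=1$, a **test** of the agent.

A test of a Bayesian is a nonnegative supermartingale. By Ville's [1939] inequality, the probability that it ever reaches $2^s$ is at most $2^{-s}$. For a qualitative agent, there may be no probability function under which the test is a supermartingale. Nevertheless:

**Theorem 1** *Let $\preceq$ satisfy Q1–Q3, and let $M$ be a test of $\preceq$ in any sequential experiment. For $s\ge0$, let $V_s$ be the union of the nodes at which $M\ge2^s$. Then*
$$d(V_s)\ \ge\ s-20\sqrt s\ \ge\ \frac s2-200 .$$

All proofs are in the appendix. The bound does not depend on the length of the experiment, the number of outcomes, or the stopping rule. The leading coefficient cannot be improved. If the skeptic repeatedly stakes everything on heads against a Bayesian who believes a coin is fair, then $d(V_s)\le s$ for integers $s$ up to the number of tosses.

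Here is the idea. The skeptic gains only on outcomes that the agent finds no more likely than not, and he at most doubles his capital each time. So every node at which he is rich is very unlikely. If the union of those nodes is not also very unlikely, it is made of many tiny pieces. The pieces can be assembled into a fine ruler, and the ruler supplies numbers accurate enough for the classical argument. Thus any serious failure of the inequality would provide the means of refuting it.

One consequence concerns Dutch books. An agent satisfying Q1–Q3 may suffer a sure loss, but she cannot be made into a money pump as data accumulate.

**Corollary 1** *There is an absolute constant $c$ with the following property. Suppose a skeptic with unlimited credit stakes a total of at most one dollar at each node against an agent satisfying Q1–Q3. If his net gain is at least $g$ at every non-null leaf, then $g\le c$.*

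The proof gives an enormous value for $c$. What matters here is that it is the same for all agents and all experiments.

## 3 Qualitative Merging and Consistency

### 3.1 Merging in Finite Samples

What should count as agreement among agents without numerical credences? Identity of orderings asks too much, since Bayesians whose credences are arbitrarily close may rank a near tie differently. I will instead ask whether one probability function can speak for everyone.

A probability function $P$ on the children of $x$ **$\varepsilon$-fits** an agent if $P(A)\le P(B)+\varepsilon$ for each of her judgments $A\preceq B$ at $x$. Several agents **$\varepsilon$-conflict** at $x$ if no single $P$ $\varepsilon$-fits them all. A function that $0$-fits an agent "almost agrees" with her, in Savage's phrase.

**Theorem 2** *Let $\preceq_1,\dots,\preceq_m$ satisfy Q1–Q3, with depth functions $d_1,\dots,d_m$. Let $0<\varepsilon\le1$. In any sequential experiment, let $U_K$ be the event that the data pass through at least $K$ nodes at which the agents $\varepsilon$-conflict.*

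1. *There are data events $V^1,\dots,V^m$ that cover $U_K$ and satisfy $d_i(V^i)\ge\varepsilon^2K/(6m)-200$.*
2. *Suppose the agents share likelihoods at $\theta$. Let $B$ be a data event with $d_i(\theta\cap B)\le p$ for every $i$. Then $U_K|\theta\sqsubset B|\theta$ whenever*
$$K\ \ge\ \frac{6m\,(p+\log m+202)}{\varepsilon^2}.$$

In the second part, $B$ is a benchmark for the risk one will tolerate, such as twenty heads in a row. The number $p$ accounts for both the benchmark and the agents' initial doubts about $\theta$. For Bayesians, one may take $p=\max_i\log(1/Q_i(\theta))+\log(1/P_\theta(B))$. No likelihoods other than those of $\theta$ need be shared, and $\Theta$ may be infinite.

The tolerance $\varepsilon$ can sometimes be removed. There are only finitely many systems of judgments about at most $n$ outcomes. So if no node has more than $n$ children, there is an $\varepsilon_n>0$ such that every $0$-conflict is an $\varepsilon_n$-conflict. Theorem 2 then bounds the number of observations at which the agents lack a common almost agreeing probability. The case $m=1$ is already informative: an agent is confident that her own predictions will rarely lack one.

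For Bayesians, bounds of this kind follow from relative entropy arguments [Solomonoff, 1978]; see also [Fudenberg and Levine, 1992]. The strategy of betting against two forecasters until one is discredited comes from work on "Jeffreys's law" [Dawid, 1984; Vovk, 2009; Shafer and Vovk, 2019]. Theorem 1 supplies the step that is missing for qualitative agents, namely that they are confident they will not be discredited. The rate suffers only by a constant factor:

**Example 1:** Let $n\ge8$, $\varepsilon=1/(2n)$, and $p\ge24$. There are two Bayesians with shared likelihoods, and an event $B$ with $d_i(\theta\cap B)\le p+2$, for whom $B|\theta\sqsubseteq U_K|\theta$ at $K=\lfloor p/(256\varepsilon^2)\rfloor$.

How much it takes to avoid conflict depends on how detailed the observations are. On one coin toss, the uniform distribution fits everyone for whom neither side is null. But an observation may be an arbitrarily long block of tosses, and the bound is unchanged. In §3.3, I show that agreement about all finite horizons recovers classical merging.

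### 3.2 Qualitative Consistency

No agent can be expected to discriminate between hypotheses that make the same predictions. Fix $0<\varepsilon\le1$. Say a node $x$ **$K$-separates** $\theta$ if, for each $\eta\ne\theta$, the orderings $\preceq^\theta$ and $\preceq^\eta$ $\varepsilon$-conflict at $K$ or more proper ancestors of $x$. This condition involves only the likelihood orderings.

**Theorem 3** *Let $\preceq$ satisfy Q1–Q3. Suppose $\Theta$ is finite and no simple hypothesis is null. Given an event $H\subseteq\theta$, let $\mathrm{Err}$ be the union of the nodes $x$ that $K$-separate $\theta$ and satisfy $H\cap x\preceq x\setminus\theta$. Then*
$$d(H\cap\mathrm{Err})\ \ge\ \frac{\varepsilon^2K}{12}-\lceil\log|\Theta|\rceil-201 .$$

Take $H=\theta$. Then $H\cap\mathrm{Err}$ is the event that $\theta$ is true and yet, at some time after it has been $K$-separated, the agent fails to find it more likely than not. The depth of that event grows linearly in $K$. Smaller events $H$ set higher standards of confidence. For instance, $H$ might say that $\theta$ is true and a particular lottery ticket will win.

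**Example 2:** Suppose the likelihood orderings come from finitely many distinct iid distributions on a finite set. If the data are read in sufficiently long blocks of fixed length, then any two hypotheses $\frac1{10}$-conflict at every node other than a leaf. So $K$ can be taken proportional to the sample size.

When the likelihoods of $\theta$ are numerical, one can also show that the agent's predictions conform to those numbers.

**Theorem 4** *Let $\preceq$ satisfy Q1–Q3, and let $0<\varepsilon\le1$. Let $P_\theta$ be a probability function on data events such that $A|\theta\sqsubseteq B|\theta$ entails $P_\theta(A)\le P_\theta(B)$. Let $U'_K$ be the event that the data pass through at least $K$ nodes $x$ with $P_\theta(x)>0$ at which $P_\theta(\cdot|x)$ fails to $\varepsilon$-fit the agent. If $B$ is a data event with $d(\theta\cap B)\le p$, and $K\ge16(p+201)/\varepsilon^2$, then*
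$$P_\theta(U'_K)\ \le\ P_\theta(B)+2^{-\varepsilon^2K/8}.$$

### 3.3 A Qualitative Blackwell–Dubins Theorem

Now set aside hypotheses and shared likelihoods. Let $\Delta=O^{\mathbb N}$, where $O$ is a finite set of at least two outcomes. Let $\mathcal F$ consist of the events determined by finitely many observations. A **cylinder** of length $n$ is an event that specifies exactly the first $n$ observations.

Call an arbitrary set $S\subseteq\Delta$ **negligible** for an agent if, for every $k$, it is covered by an increasing sequence of events of depth at least $k$.

Two agents **merge on** $\omega\in\Delta$ if the following holds for every $\varepsilon>0$ and all but finitely many cylinders $x$ containing $\omega$. There is a finitely additive probability $P$ on the events contained in $x$ such that $P(A)\le P(B)+\varepsilon$ whenever $A,B\subseteq x$ and either agent judges $A\preceq B$. So one function must fit both agents at all finite horizons simultaneously.

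**Theorem 5** *Let $\preceq_1$ and $\preceq_2$ satisfy Q1–Q3 on $\mathcal F$. Consider two statements.*

1. *Every set that is negligible for agent 1 is negligible for agent 2.*
2. *The set of sequences on which the agents fail to merge is negligible for agent 2.*

*The first entails the second. If every nonempty event has finite depth for agent 1, the two are equivalent.*

It is worth comparing this with the classical result. Suppose an agent is represented by a countably additive $Q$ that is positive on all cylinders. Her negligible sets have outer measure zero, because $d(A)\ge k$ entails $Q(A)\le2^{-k}$. Conversely, for each $k$ there is a cylinder $y$ of depth at least $k$, obtained by repeatedly choosing a least likely outcome. A set of outer measure zero lies in an open set of measure at most $Q(y)$, and so it is negligible.

For two such Bayesians, the first statement is therefore absolute continuity. By the theorems of Blackwell and Dubins [1962] and Kalai and Lehrer [1994], that is equivalent to almost sure merging in total variation. So for them, the second statement is equivalent to classical merging.

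### 3.4 Which Axioms Are Needed?

QUOL regards both totality and additivity as suspect, and its likelihood principle does without additivity. Merging can fail when either is dropped.

**Example 3:** For every length of experiment, there is a reflexive and transitive relation satisfying Q2 and Q3 against which a test multiplies its capital by $8/7$ at every step, whatever happens. For $\varepsilon<1/7$, no probability function $\varepsilon$-fits this relation at any step.

**Example 4:** For every length of experiment, there is a conditional ordering that satisfies QUOL's C0–C4, C6, C6′, and C7 and has the following properties. It matches the numerical likelihoods of two fixed iid hypotheses, and its prior weights on them do not depend on the length. Yet from the tenth observation on, whatever the data, it $\frac1{10}$-conflicts with every Bayesian who has those likelihoods.

So two defenses of objectivity come apart. The community that accepts QUOL's likelihood principle agrees about which data are equivalent, but its members may never agree about what will happen next.

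## 4 Conclusions and Future Research

I have argued that the appeal to merging and consistency does not depend on numerical credences. Totality and qualitative additivity suffice, given qualitative counterparts of the usual assumptions about priors and distinguishable hypotheses. In particular, these defenses of objectivity do not require the infinitely many cancellation axioms that characterize probabilistic representability [Scott, 1964].

Several questions remain. My constants are too large for small samples. Can the term $20\sqrt s$ in Theorem 1 be replaced by a constant? What is the best constant in Corollary 1? Finally, Example 3 does not rule out every weakening of totality. Which partial orderings satisfy a version of Theorem 1?

## References

D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33:882–886, 1962.

A. P. Dawid. Statistical theory: the prequential approach. *Journal of the Royal Statistical Society A*, 147:278–292, 1984.

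B. de Finetti. La prévision: ses lois logiques, ses sources subjectives. *Annales de l'Institut Henri Poincaré*, 7:1–68, 1937.

D. Fudenberg and D. K. Levine. Maintaining a reputation when strategies are imperfectly observed. *Review of Economic Studies*, 59:561–579, 1992.

T. Icard. Pragmatic considerations on comparative probability. *Philosophy of Science*, 83:348–370, 2016.

E. Kalai and E. Lehrer. Weak and strong merging of opinions. *Journal of Mathematical Economics*, 23:73–86, 1994.

N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the American Mathematical Society*, 278:803–816, 1983.

M. Kaplan and T. L. Fine. Joint orders in comparative probability. *Annals of Probability*, 5:161–179, 1977.

B. O. Koopman. The axioms and algebra of intuitive probability. *Annals of Mathematics*, 41:269–292, 1940.

C. H. Kraft, J. W. Pratt, and A. Seidenberg. Intuitive probability on finite sets. *Annals of Mathematical Statistics*, 30:408–419, 1959.

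D. H. Krantz, R. D. Luce, P. Suppes, and A. Tversky. *Foundations of Measurement*, volume I. Academic Press, 1971.

A. Mackenzie. A foundation for probabilistic beliefs with or without atoms. *Theoretical Economics*, 14:709–778, 2019.

C. Mayo-Wilson and A. Saraf. Qualitative robust Bayesianism and the likelihood principle. arXiv:2009.03879, 2020.

QUOL. *Qualitative, Objective Likelihoodism*. Manuscript.

L. J. Savage. *The Foundations of Statistics*. Dover, second edition, 1972.

L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.

D. Scott. Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, 1:233–247, 1964.

G. Shafer and V. Vovk. *Game-Theoretic Foundations for Probability and Finance*. Wiley, 2019.

R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 24:422–432, 1978.

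J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

C. Villegas. On qualitative probability σ-algebras. *Annals of Mathematical Statistics*, 35:1787–1796, 1964.

V. Vovk. Merging of opinions in game-theoretic probability. *Annals of the Institute of Statistical Mathematics*, 61:969–993, 2009.

## 5 Appendix

### 5.1 Depth

De Finetti's additivity axiom says that $A\preceq B$ if and only if $A\cup C\preceq B\cup C$, whenever $C$ is disjoint from $A\cup B$. It follows from Q1 and Q3. Conversely, under the premises of Q3 it gives
$$A\cup(B\setminus A')\ \preceq\ A'\cup B\ \preceq\ B'\cup(A'\setminus B).$$
Adding $A'\cap B$ to both ends yields Q3, including the strictness clause.

I use three consequences without comment. First, $A\subseteq B$ entails $A\preceq B$. Second, $A\preceq B$ if and only if $A\setminus B\preceq B\setminus A$, so the two sides of a judgment may be taken to be disjoint. Third, the non-strict part of Q3 holds even when $A$ and $B$ overlap.

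**Lemma 1**

*(a) If $A\preceq B$, then $d(A)\ge d(B)$. Hence $d(A)>d(B)$ entails $A\prec B$.*

*(b) A union of at most $2^j$ events of depth at least $k$ has depth at least $k-j$.*

*(c) If $B$ contains $2^j$ disjoint events, each at least as likely as $A$, then $d(A)\ge d(B)+j$.*

*(d) Null events have infinite depth. If $A\sim\Delta$, then $d(A)=0$.*

*(e) If $H$ is not null and $d^H$ is the depth function of $\preceq^H$, then $d(A\cap H)\ge d^H(A)$.*

**Proof:** (a) Anything at least twice as likely as $B$ is at least twice as likely as $A$. The second claim follows by totality.

(b) By induction it suffices to treat two events $B\preceq A$, where $d(A)\ge k\ge1$. There are disjoint $X,Y\succeq A$ with $d(X\cup Y)\ge k-1$. Since $A\cup B\preceq X\cup Y$, part (a) applies.

(c) The case $j=0$ is (a). For $j\ge1$, arrange the events in pairs, and let $A'$ be a least likely union of a pair. Then $d(A)\ge d(A')+1$, and $d(A')\ge d(B)+j-1$ by induction.

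(d) For a null event, take $X=Y=\emptyset$ repeatedly. If $X,Y\succeq\Delta$ were disjoint, then $X\cup Y\succ X\succeq\Delta$, which is impossible.

(e) Intersect a sequence witnessing $d^H(A)\ge k$, and its events $X,Y$, with $H$. $\square$

Call a child $y$ of $x$ **light** if $y\preceq x\setminus y$, and **heavy** otherwise. The **level** $\ell(x)$ is the number of light steps on the path from the root to $x$.

**Lemma 2** *A node has at most one heavy child. If $A\preceq B$ is a judgment with $A\cap B=\emptyset$, then every child in $A$ is light. Moreover, $d(x)\ge\ell(x)$, and $M(x)\le2^{\ell(x)}$ for every test $M$.*

**Proof:** Two heavy children $y,y'$ of $x$ would give $y\succ x\setminus y\succeq y'\succ x\setminus y'\succeq y$. If $y\subseteq A$, then $y\preceq A\preceq B\preceq x\setminus y$. A node is at least twice as likely as each of its light children, so $d(x)\ge\ell(x)$ by induction along the path. Finally, a test can increase only at a light step, and it then at most doubles. $\square$

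### 5.2 Rulers

The next two lemmas adapt Savage's [1972, Chapter 3] almost uniform partitions. Savage obtains such partitions from a richness axiom. Here they will be built from the leaves of the experiment.

**Lemma 3** *Let $u\ge0$ and $h\ge8$ be integers, and put $L=2^h$. Suppose $d(F)\le u$ and $F$ is a finite disjoint union of events ("cells") of depth at least $u+2h+3$. Then there are disjoint events $Z_1,\dots,Z_L$ such that, writing $S_r=Z_1\cup\dots\cup Z_r$:*

*(a) any union of $r$ of the $Z_i$ is no more likely than any union of $r+1$ of them;*

*(b) $d(Z_i)\ge u+h+1$ for each $i$, and $d(S_{L/2})\le u+3$.*

**Proof:** Put $v=u+h+2$, so that the cells have depth at least $v+h+1$. List the cells. For a union $Z$ of consecutive cells, let $Z^-$ be $Z$ without its last cell.

Let $Z_1$ be the shortest initial union with depth at most $v$. Both $Z_1^-$ and the last cell have depth at least $v+1$. By Lemma 1, $d(Z_1)=v$ and $Z_1^-\prec Z_1$.

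Let each later $Z_i$ be the shortest initial union of the unused cells with $Z_i\succeq Z_1$. Then $Z_i^-\prec Z_1$, so $d(Z_i^-)\ge v$ and $d(Z_i)\ge v-1$.

Suppose the process stopped with fewer than $L$ events. The remainder would be less likely than $Z_1$, so $F$ would be a union of at most $L$ events of depth at least $v-1$. Lemma 1(b) would give $d(F)\ge v-1-h=u+1$, a contradiction. So $Z_1,\dots,Z_L$ exist. Lemma 1(c) gives $v\ge d(S_{L/2})+h-1$, which completes (b).

A union of at most $L$ cells has depth at least $v+1$, and so is less likely than $Z_1$. A union of $r$ of the $Z_i$ therefore splits into $r+1$ events, each less likely than $Z_1$: the $r$ events $Z_i^-$, and the union of their last cells. Every $Z_i$ is at least as likely as $Z_1$, so Q3 gives (a). $\square$

I need one theorem of Kalton and Roberts [1983]. Let $q$ be a real function on an algebra of sets, with $q(\emptyset)=0$ and $|q(A\cup B)-q(A)-q(B)|\le\delta$ for all disjoint $A,B$. Then there is a finitely additive, possibly signed, function $\nu$ with $|q(A)-\nu(A)|\le45\delta$ for all $A$.

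**Lemma 4** *Fix a sequential experiment and events $Z_i$ as in Lemma 3. Let $G$ be a union of leaves with $d(G)\ge u+4$. For $A\subseteq G$, let $q(A)$ be the least $r\ge0$ with $A\preceq S_r$. There is a nonnegative measure $\mu$ on the unions of leaves in $G$ such that $|\mu-q|\le90$. Consequently $\mu(G)\le L$, and*
$$A\preceq B\quad\text{entails}\quad\mu(A)\le\mu(B)+180. \tag{1}$$

**Proof:** Since $G\prec S_{L/2}$, the function $q$ is defined and at most $L/2$. It is monotone with respect to $\preceq$. Let $A,B$ be disjoint, with $a=q(A)$ and $b=q(B)$. I claim that
$$a+b-2\ \le\ q(A\cup B)\ \le\ a+b+1 .$$

The upper bound is trivial if $a+b+1>L$. Otherwise $A\preceq S_a$ and $B\preceq S_b\preceq Z_{a+1}\cup\dots\cup Z_{a+b+1}$, and Q3 applies.

The lower bound follows from monotonicity if $\min(a,b)\le2$. Otherwise $S_{a-1}\prec A$ and $Z_a\cup\dots\cup Z_{a+b-3}\preceq S_{b-1}\prec B$. Hence $S_{a+b-3}\prec A\cup B$.

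The Kalton–Roberts theorem gives an additive $\nu$ with $|\nu-q|\le90$. Let $N$ be the union of the leaves on which $\nu$ is negative, and put $\mu(A)=\nu(A\setminus N)$. Then
$$q(A)-90\le\nu(A)\le\mu(A)\le q(A\setminus N)+90\le q(A)+90.$$
The remaining claims follow because $q$ is monotone and $L\ge256$. $\square$

The next lemma is what makes Theorem 1 independent of the length of the experiment. Errors accumulate only as the level rises, however many observations are made at each level.

**Lemma 5** *In the setting of Lemma 4, for a non-leaf node $x\subseteq G$, let $e(x)\ge0$ be the maximum of $\mu(A)-\mu(B)$ over the judgments $A\preceq B$ at $x$. For each $j$, the sum of $e(x)$ over such nodes of level $j$ is at most $182(h+1)$.*

**Proof:** Consider only nodes $x\subseteq G$ of level $j$ with $e(x)>0$. For each, choose disjoint $A_x\preceq B_x$ attaining the maximum. Two distinct nodes of the same level are either disjoint, or one lies in the heavy child of the other.

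First take the nodes for which $B_x$ contains no heavy child. By Lemma 2, $A_x\cup B_x$ consists of light children, so these sets are pairwise disjoint. By Q3, $\bigcup A_x\preceq\bigcup B_x$. By (1), these nodes contribute at most $180$ in total.

For each remaining node, $B_x$ contains the heavy child $x^+$. Then
$$\mu(x^+)\le\mu(B_x)<\mu(A_x)\le\mu(x)-\mu(x^+),$$
so $\mu(x^+)<\mu(x)/2$. Let the rank of a remaining node be the number of remaining nodes that properly contain it. Nodes of equal rank are disjoint, so each rank contributes at most $180$, again by Q3 and (1).

A node of rank $i+1$ lies in the heavy child of a node of rank $i$. So the nodes of rank $i$ have total measure at most $2^{-i}\mu(G)\le2^{h-i}$. Since $e(x)\le\mu(x)$, the ranks $i\ge h$ together contribute at most $2$. The total is at most $180+180h+2$. $\square$

### 5.3 The Qualitative Ville Inequality

Fix an agent and a test $M$.

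**Lemma 6** *Let $k$ and $b\ge20$ be integers, and suppose $t=d(V_k)\le k-6b$. Then $d(V_{k+b})\ge t+b-7$.*

**Proof:** Call the maximal nodes with $M\ge2^k$ *entry nodes*. They partition $V_k$. Each has level at least $k$, by Lemma 2. Each has $M<2^{k+1}$, because its parent has $M<2^k$.

*Step 1: choosing a ruler.* Put $u=t+b$. Let $F_j$ be the union of the leaves in $V_k$ of level at least $j$. Then $F_k=V_k$, and $F_j$ is empty for large $j$. Let $J\ge k$ be the largest integer with $d(F_J)\le u$, and put
$$h=\lfloor(J-u-3)/2\rfloor .$$
Since $J-u\ge5b$, we have $h\ge2b\ge40$. Also $J-k+1\le J-u\le2h+4$. The leaves in $F_J$ have depth at least $J\ge u+2h+3$. So Lemma 3 applies to $F_J$.

*Step 2: dividing $V_k$ into measurable groups.* Every entry node has depth at least $k\ge u+5$. List the entry nodes, and repeatedly remove the shortest initial union whose depth is at most $u+4$. By Lemma 1(b), each group removed has depth exactly $u+4$. Any remainder has greater depth, and I count it as one more group.

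Fewer than $2^{b+5}$ groups are removed. Otherwise, by Lemma 1(c), the least likely of them would have depth at least $t+b+5=u+5$. So there are at most $2^{b+5}$ groups in all, each of depth at least $u+4$.

*Step 3: stopping within a group.* Fix a group $G$, take $q$ and $\mu$ from Lemma 4, and put
$$W_G=(G\cap V_{k+b})\setminus F_{J+1}.$$
Descend from the entry nodes in $G$. Stop at a node if it is a leaf, if its level exceeds $J$, or if $M\ge2^{k+b}$ there. Every node $x$ passed without stopping has level between $k$ and $J$, and satisfies
$$\sum_{y\text{ a child of }x}\mu(y)M(y)\ \le\ \mu(x)M(x)+M(x)e(x)\ \le\ \mu(x)M(x)+2^{k+b}e(x).$$
Summing these inequalities and using Lemma 5,
$$\sum_{y\text{ stopped}}\mu(y)M(y)\ \le\ 2^{k+1}L+2^{k+b}(2h+4)\cdot182(h+1).$$

A leaf in $W_G$ has level at most $J$, as do its ancestors. So it lies in a stopped node with $M\ge2^{k+b}$. Dividing by $2^{k+b}$ and using $q\le\mu+90$, we obtain
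$$q(W_G)\ \le\ 2^{h+1-b}+400(h+2)^2\ \le\ 2^{h+2-b}.$$
The last inequality holds because $400(h+2)^2\le2^{h/2+1}$ for $h\ge40$, and $b\le h/2$.

Thus $W_G$ is no more likely than a union of $2^{h+2-b}$ of the events $Z_i$. By Lemmas 1(b) and 3(b),
$$d(W_G)\ \ge\ (u+h+1)-(h+2-b)\ =\ u+b-1 .$$

*Step 4: recombining.* The union of the events $W_G$ has depth at least $(u+b-1)-(b+5)=u-6$. Together with $F_{J+1}$, which has depth greater than $u$, it covers $V_{k+b}$. Hence $d(V_{k+b})\ge u-7$. $\square$

**Proof of Theorem 1:** The second inequality is equivalent to $(\sqrt s-20)^2\ge0$. The first is trivial for $s\le400$. So let $s>400$ and $b=\lceil\sqrt s\rceil$. I claim that, for every integer $n\ge0$,
$$d(V_{nb})\ \ge\ nb-7b-7n .$$
This is trivial for $n=0$. Assume it for $n$. If $d(V_{nb})>nb-6b$, then
$$d(V_{(n+1)b})\ge d(V_{nb})\ge(n+1)b-7b.$$
Otherwise Lemma 6 gives $d(V_{(n+1)b})\ge d(V_{nb})+b-7$. In both cases the claim holds for $n+1$.

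Now take $n=\lfloor s/b\rfloor\le\sqrt s$. Since $V_s\subseteq V_{nb}$,
$$d(V_s)\ \ge\ s-8b-7\sqrt s\ \ge\ s-15\sqrt s-8\ \ge\ s-20\sqrt s. \qquad\square$$

**Proof of Corollary 1:** Let $\gamma(x)$ be the skeptic's net gain on reaching $x$. For non-null $x$, let $\sigma(x)$ be the minimum of $\gamma(z)-\gamma(x)$ over the non-null leaves $z\subseteq x$. Choose a non-null node $x^*$ maximizing $\sigma$. Then $\sigma(x^*)\ge\max(g,0)$. For non-null $y\subseteq x^*$,
$$\sigma(x^*)\le\gamma(y)-\gamma(x^*)+\sigma(y)\le\gamma(y)-\gamma(x^*)+\sigma(x^*).$$
So $M(y)=1+\gamma(y)-\gamma(x^*)$ is at least $1$.

The skeptic's bets at the non-null nodes in $x^*$ therefore never exceed $M$. With no bets placed elsewhere, they define a test of $\preceq^{x^*}$. Put $2^s=1+\sigma(x^*)$. Then $V_s$ contains every non-null leaf in $x^*$, so it has depth $0$ for $\preceq^{x^*}$ by Lemma 1(d). Theorem 1 gives $s\le400$, and $c=2^{400}$ suffices. $\square$

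### 5.4 Merging and Consistency

**Lemma 7** *Given $m$ agents and $0<\varepsilon\le1$, there are tests $M_i$ of the respective agents such that $\prod_iM_i(y)\ge2^{\varepsilon^2n(y)/3}$ at every node $y$. Here $n(y)$ is the number of proper ancestors of $y$ at which the agents $\varepsilon$-conflict.*

**Proof:** Place no bets where there is no conflict. At a node of conflict, every probability function on the children violates some agent's judgment by more than $\varepsilon$. By the minimax theorem for finite games, some convex combination $f$ of the functions $1_A-1_B$, taken over all the agents' judgments $A\preceq B$, is at least $\varepsilon$ on every child.

Write $f=\sum_if_i$, where $f_i$ collects the terms belonging to agent $i$. Then $\sum_i|f_i|\le1$. Bet $\varepsilon f_i/2$ against agent $i$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\sum_i\ln(1+\varepsilon f_i/2)\ \ge\ \frac{\varepsilon^2}2-\frac{\varepsilon^2}4\ \ge\ \frac{\varepsilon^2}{3}\ln2. \qquad\square$$

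**Proof of Theorem 2:** Take the tests of Lemma 7. Let $V^i$ be the event that $M_i$ reaches $2^s$, where $s=\varepsilon^2K/(3m)$. These events cover $U_K$, and Theorem 1 gives the first part.

For the second part, choose $i$ so that $V^i$ is most likely in the shared ordering given $\theta$. For every $j$, we have $\theta\cap V^j\preceq_i\theta\cap V^i\subseteq V^i$. Hence $d_i(\theta\cap V^j)\ge p+\log m+2$. By Lemma 1(b),
$$d_i(\theta\cap U_K)\ge p+1>d_i(\theta\cap B).$$
So $\theta\cap U_K\prec_i\theta\cap B$, which means $U_K|\theta\sqsubset B|\theta$. $\square$

**Proof of Theorem 3:** As in [Schwartz, 1965], I first construct an event that discriminates $\theta$ from its rivals. Put $s=\varepsilon^2K/6$. For each $\eta\ne\theta$, apply Lemma 7 to $\preceq^\theta$ and $\preceq^\eta$. Let $V^\eta$ be the event that the test of $\preceq^\theta$ reaches $2^s$, and let $W^\eta$ be the event that the test of $\preceq^\eta$ does.

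Put $V=\bigcup_\eta V^\eta$ and $W=\bigcap_\eta W^\eta$. Every node that $K$-separates $\theta$ is contained in $V$ or in $W$. Note that $W\setminus\theta\subseteq\bigcup_\eta(\eta\cap W^\eta)$. By Theorem 1 and Lemma 1(b, e), both $\theta\cap V$ and $W\setminus\theta$ have depth at least
$$D=s/2-200-\lceil\log|\Theta|\rceil .$$

Among the nodes defining $\mathrm{Err}$, consider those contained in $W$, and let $Y$ be their union. The maximal ones partition $Y$. By Q3,
$$H\cap Y\preceq Y\setminus\theta\preceq W\setminus\theta.$$
Since $H\cap\mathrm{Err}\subseteq(\theta\cap V)\cup(H\cap Y)$, its depth is at least $D-1$. $\square$

**Proof of Theorem 4:** At each node where the fit fails, choose a judgment $A\preceq A'$ such that $f=1_A-1_{A'}$ has conditional $P_\theta$-expectation greater than $\varepsilon$. Start $M$ and $N$ at $1$. At these nodes, multiply them by
$$1+\varepsilon f/2\qquad\text{and}\qquad\frac{1-\varepsilon f/2}{1-\varepsilon^2/2}$$
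respectively, and leave them unchanged elsewhere. Then $M$ is a test of the agent, and $N$ is a nonnegative $P_\theta$-supermartingale. At each failure, $MN$ is multiplied by at least
$$\frac{1-\varepsilon^2/4}{1-\varepsilon^2/2}\ \ge\ 1+\frac{\varepsilon^2}4\ \ge\ 2^{\varepsilon^2/4}.$$

Put $s=\varepsilon^2K/8$. At every leaf in $U'_K$, either $M\ge2^s$ or $N\ge2^s$. The leaves of the second kind have total probability at most $2^{-s}$, by Markov's inequality. Those of the first kind lie in $V_s$, and $d(V_s)\ge p+1$ by Theorem 1. Hence $\theta\cap V_s\prec\theta\cap B$, and so $P_\theta(V_s)\le P_\theta(B)$. $\square$

**Lemma 8** *Let $E,X_1,X_2$ be disjoint subsets of $x$. No probability function on $x$ fits all of the judgments $x\setminus E\preceq E$, $E\preceq X_1$, and $E\preceq X_2$ to within $1/10$.*

**Proof:** The first requires $P(E)\ge9/20$. The other two require $2P(E)\le1-P(E)+1/5$, that is, $P(E)\le2/5$. $\square$

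**Lemma 9** *A countable union of negligible sets is negligible.*

**Proof:** Given $k$, cover the $j$th set ($j\ge1$) by an increasing sequence $(E_{j,n})_n$ of events of depth at least $k+j$. By Lemma 1(b) and downward induction on $i$, the event $\bigcup_{j=i}^nE_{j,n}$ has depth at least $k+i-1$. So the events $\bigcup_{j=1}^nE_{j,n}$ form an increasing cover of depth at least $k$. $\square$

**Proof of Theorem 5, 1 ⇒ 2:** Fix $0<\varepsilon\le1$. Call a cylinder $x$ *bad* if no finitely additive probability on the events in $x$ fits both agents to within $\varepsilon$. For a bad $x$, there is a length $n(x)$, greater than that of $x$, such that the agents $\varepsilon$-conflict when the children of $x$ are its subcylinders of length $n(x)$. Otherwise, since there are only countably many events, a subsequential limit of fitting functions would show that $x$ is not bad.

Build an infinite tree as follows. A bad node $x$ has its subcylinders of length $n(x)$ as children. Any other node has its one-step extensions as children. If the path of $\omega$ meets only finitely many bad nodes, then it eventually visits every sufficiently long cylinder containing $\omega$. So if $\omega$ lies in infinitely many bad cylinders, its path meets infinitely many nodes of conflict.

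The bets in Lemma 7 are chosen node by node, so they define $M_1$ and $M_2$ on this tree. Along every such $\omega$, one of them is unbounded. Apply Theorem 1 to the finite truncations of the tree. It shows that, for each $s$, the set where $M_i$ is unbounded is covered by an increasing sequence of events with $d_i\ge s/2-200$. That set is therefore negligible for agent $i$. By statement 1, both sets are negligible for agent 2. Now let $\varepsilon=1,\frac12,\frac13,\dots$ and apply Lemma 9.

**Proof of 2 ⇒ 1:** Assume that every nonempty event has finite depth for agent 1. Call a cylinder $x$ *disputed* if, for every $k$, there is an event $E\subseteq x$ with $d_1(E)\ge k$ and $x\setminus E\preceq_2E$.

Every disputed cylinder is bad for $\varepsilon=1/10$. To see this, split $x$ into two nonempty events $x_1,x_2$, and choose such an $E$ with $d_1(E)\ge\max_jd_1(x_j)+2$. Lemma 1(b) forces $d_1(x_j\setminus E)\le d_1(x_j)+1$. So $E\prec_1x_j\setminus E$ for $j=1,2$, and Lemma 8 applies. By statement 2, the set of sequences lying in infinitely many disputed cylinders is negligible for agent 2.

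Let $S$ be negligible for agent 1. Let $T_n$ consist of the members of $S$ that lie in no disputed cylinder of length at least $n$. By Lemma 9, it suffices to show that each $T_n$ is negligible for agent 2.

I construct countable families $\mathcal G_0,\mathcal G_1,\dots$ of cylinders with two properties:

- The members of $\mathcal G_j$ are disjoint, have length at least $n$, meet $T_n$, and together cover $T_n$.
- Every finite union of members of $\mathcal G_j$ has $d_2\ge j$.

Let $\mathcal G_0$ consist of the cylinders of length $n$ that meet $T_n$. Suppose $x\in\mathcal G_j$. Then $x$ is not disputed. So for some $k$, every event $E\subseteq x$ with $d_1(E)\ge k$ satisfies $E\prec_2x\setminus E$. Cover $S$ by events $\emptyset=E_0\subseteq E_1\subseteq\cdots$ with $d_1(E_i)\ge k$. Split each event $(E_{i+1}\setminus E_i)\cap x$ into finitely many disjoint cylinders, and put those that meet $T_n$ into $\mathcal G_{j+1}$. Doing this for every $x\in\mathcal G_j$ secures the first property.

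Any finite union of the cylinders obtained from $x$ lies in some $E_i\cap x$. So agent 2 finds it less likely than its complement in $x$. Now let $E$ be a finite union of members of $\mathcal G_{j+1}$, and let $X$ be the union of the members of $\mathcal G_j$ from which they came. By Q3, $E\preceq_2X\setminus E$. Hence $d_2(E)\ge d_2(X)+1\ge j+1$, which is the second property.

Enumerating $\mathcal G_j$ and taking finite initial unions gives an increasing cover of $T_n$ with $d_2\ge j$. So $T_n$ is negligible for agent 2. $\square$

### 5.5 Examples

**Proof of Example 1:** Each observation has $2n$ outcomes, divided into equal halves $O^+$ and $O^-$. Put $\gamma=4/n\le1/2$. Under $\theta$, the observations are iid and uniform. Under $\eta$, they are iid, and each outcome in $O^\pm$ has probability $(1\pm\gamma)/(2n)$. The prior odds on $\eta$ are $2^{-p}$ for agent 1 and $2^p$ for agent 2. Make $K=\lfloor p/(4\gamma^2)\rfloor=\lfloor p/(256\varepsilon^2)\rfloor$ observations.

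Under $\theta$, each increment of the log likelihood ratio has mean in $[-\gamma^2,0]$ and variance at most $3\gamma^2$. By Kolmogorov's inequality, the log likelihood ratio stays in $[-p/2,p/2]$ with probability at least $1-12/p\ge1/2$. On that event, agent $i$ always assigns the next outcomes probabilities $(1\pm\tau_i)/(2n)$, with $\tau_1\le1/(2n)$ and $\tau_2\ge3/n$.

Agent 1 then judges that $O^+$ minus any one outcome is no more likely than $O^-$. Agent 2 judges that $O^-$ is no more likely than $O^+$ minus any four outcomes. Suppose $P$ $\varepsilon$-fits both, and let $w=P(O^+)$. Removing the least probable outcome in the first judgment and the four most probable in the second gives
$$(1-1/n)w\le1-w+\varepsilon,\qquad1-w\le(1-4/n)w+\varepsilon .$$
Together these entail $w\le1/3$, while the second entails $w\ge(1-\varepsilon)/2>1/3$. So the agents conflict at every step, and $P_\theta(U_K)\ge1/2$.

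Let $B$ be the event that the first outcome is in $O^+$. Then $P_\theta(B)=1/2$, and both agents give $\theta\cap B$ probability at least $2^{-p-2}$. $\square$

**Proof of Example 2:** Given $\theta\ne\eta$, choose a neighborhood of $\theta$'s distribution whose closure excludes $\eta$'s. Let $E$ be the event that the empirical frequencies in the next block lie in that neighborhood. For long blocks, $P_\theta(E)\ge1/2$ and $P_\eta(E)$ is near zero.

If $\eta$ is concentrated on one outcome, then $P_\eta(E)=0$, and we take $X_1=X_2=\emptyset$. Otherwise every individual block has small $\eta$-probability. The complement of $E$ then splits into $X_1,X_2$, each at least as $\eta$-probable as $E$. By independence, the judgments in Lemma 8 hold at every non-leaf node, the first under $\theta$ and the others under $\eta$. (At a node that is null for an ordering, all its comparisons hold.) $\square$

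**Proof of Example 3:** Give every non-leaf node seven children, identified with the points of the Fano plane. The plane has seven lines of three points each. Any two lines meet, and each point is on three lines. The events are the unions of leaves.

Let $f$ assign $-1$, $0$, or $1$ to each leaf. Say $f$ is *good* at a leaf if it is nonnegative there. Say it is good at another node if either it is good at every child, or it equals $1$ throughout the three children on some line. Define $A\preceq B$ to mean that $1_B-1_A$ is good at the root. Two facts follow by induction from the leaves.

(i) If $f$ is good at $x$ and nonpositive on $x$, then it vanishes on $x$.

(ii) Suppose $f$ and $g$ are good at $x$, and $f+g$ takes values in $\{-1,0,1\}$. Then $f+g$ is good at $x$, and it vanishes on $x$ only if both $f$ and $g$ do.

For (ii), note that $f$ and $g$ cannot both equal $1$ on a line, since lines meet. If $f$ does, then $g$ is good at every child and nonpositive on that line. By (i), $f+g=1$ on the line. The case where $g$ does is symmetric. If neither does, apply the induction hypothesis to the children.

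Reflexivity and Q2 are immediate from the definition and (i). Fact (ii) gives transitivity, antisymmetry, and Q3.

At each non-leaf node, the complement of each line is judged no more likely than the line. A skeptic who stakes $1/7$ of his capital on each of these seven judgments gains the fraction $(4-3)/7$ on every outcome. For the same reason, every probability function violates one of them by at least $1/7$. $\square$

**Proof of Example 4:** Let the outcomes be $a,b,c$. Let $\theta$ and $\eta$ make the observations iid with probabilities $(\frac13,\frac13,\frac13)$ and $(\frac14,\frac14,\frac12)$ respectively. Let $Q$ be the joint distribution with equal priors. Let $R$ be the iid distribution with probabilities $(\frac35,\frac15,\frac15)$.

For an event $S$, let $S^\circ$ be the set of data sequences $\omega$ such that both $(\theta,\omega)$ and $(\eta,\omega)$ are in $S$. Define
$$\nu(S)=Q(S)+R(S^\circ)^{1/4},$$
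and rank the conditional events $A|B$ by $\nu(A\cap B)/\nu(B)$.

The function $\nu$ is monotone, and it vanishes only on $\emptyset$. So the ranking satisfies C1–C4, C6, and C6′ for the same reasons that ordinary conditional probabilities do. It satisfies C7 because the algebra is finite. On subsets of a simple hypothesis, $\nu=Q$, which gives C0. The prior weight of each hypothesis is $1/4$.

Let $x$ record $n\ge9$ observations. Then $R(x)\ge5^{-n}$ and $Q(x)\le2^{-n}$, so
$$\nu(x\text{ then }a)-\nu(x\text{ then }b\text{ or }c)\ \ge\ \bigl(0.6^{1/4}-0.4^{1/4}\bigr)5^{-n/4}-2^{-n}\ >\ 0 .$$
Thus this ordering ranks $a$ as more likely than not. Every Bayesian with the given likelihoods judges $a$ no more likely than $b$, and no more likely than $c$. Lemma 8 completes the proof. $\square$
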